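\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,parskip}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\KL}{\mathrm{KL}}

\title{From Robust Losses to Robust Policies:\\ The Exact Win Rate Guaranteed by Distributionally Robust DPO}
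\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust direct preference optimization (DPO) minimizes a worst-case classification loss, and its theory bounds that loss or the error of its minimizer. We determine what the loss guarantees about generated responses. If a model has worst-case loss $L<\log 2$, then an explicit reweighting of the reference policy by its implicit reward beats the reference with probability at least
\[
1-\tfrac12\sqrt{L/\log 2}
\]
for every user population in the uncertainty set. This function of $L$ cannot be improved at any point, by any policy. The result needs no Bradley--Terry model, no realizability and no coverage condition. The trained policy itself behaves differently: exact minimizers of Wasserstein DPO and Kullback--Leibler DPO (KLDPO) can have win rate near zero inside their own uncertainty sets. We prove that a margin loss protects the trained policy if and only if it dominates the exponential loss. For KLDPO this gives a threshold at temperature $\tau=\beta/2$, which is sharp as the DPO parameter $\beta$ tends to zero. Finally, we give win-rate certificates computable from $n$ comparisons, with error $\widetilde O(\sqrt{d/n})$ in dimension $d$, and show that this rate is unimprovable up to logarithms even without shift.
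\end{abstract}

\section{Introduction}

Large language models are aligned on comparisons collected from one group of annotators and then deployed to users who may ask different questions and hold different preferences. \citet{xu2025} address this shift by replacing the loss of direct preference optimization (DPO) \citep{rafailov2023} with its worst case over a ball of data distributions. Their methods, Wasserstein DPO (WDPO) and Kullback--Leibler DPO (KLDPO), are meant to produce a policy that serves every population in the ball. Their experiments evaluate the resulting policies. Their theorems concern the convergence of the fitted parameter, and leave open whether the limiting policy is any good.

Three obstacles separate a robust loss from a robust policy. $(i)$ \emph{The policy moves.} The loss is evaluated on responses of the reference model, while the trained policy can concentrate on responses that the reference almost never produces. $(ii)$ \emph{There is no single true reward.} Standard analyses bound the regret of a policy by the distance between the fitted and true rewards. The populations in an uncertainty set disagree, so this distance cannot vanish for all of them, however much data is available. $(iii)$ \emph{Lower loss need not mean a better policy.} This is known even without shift \citep{zhang2025,gopalan2026}. We therefore ask:
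\begin{quote}
\textit{What does a small distributionally robust DPO loss guarantee to the users in the uncertainty set? Which policy delivers that guarantee, and when is it the policy that was trained?}
\end{quote}
We measure a policy by its win rate, the probability that a user prefers its response to an independent response of the reference. Our contributions are as follows.
\begin{enumerate}
\item We find the exact conversion from loss to win rate. A worst-case loss $L$ guarantees win rate $1-\frac12\sqrt{L/\log2}$, through a clipped linear reweighting that we call the ramp policy, and it guarantees nothing more (Theorem~\ref{thm:main}). This holds for every uncertainty set and model class, and for noisy or intransitive preferences. It follows that robust improvement over the reference is equivalent to robust prediction better than chance (Corollary~\ref{cor:equiv}).
\item We characterize the margin losses for which the trained policy is itself guaranteed to improve (Theorem~\ref{thm:safe}). DPO is not among them for any $\beta$. KLDPO is among them when $\tau\le\beta/2$, and it is then robust to shifts of bounded R\'enyi divergence. At any larger ratio $\tau/\beta$, its worst-case win rate tends to zero with $\beta$ (Theorem~\ref{thm:kl}).
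\item We give finite-sample certificates for WDPO and KLDPO with no coverage constant and only logarithmic dependence on the parameter norm (Theorem~\ref{thm:finite}), a minimax lower bound (Theorem~\ref{thm:lower}), and a sampler that loses at most $1/N$ in the guarantee when it uses $N$ reference responses (Proposition~\ref{prop:sampler}).
\end{enumerate}

\section{Related Work}

\textbf{Robust DPO:} \citet{xu2025} state $O(n^{-1/4})$ parameter rates for WDPO and KLDPO, and \citet{sahu2025} report parametric rates under a coverage condition. \citet{mandal2025} and \citet{wu2026} analyze the optimization of other robust DPO losses. These guarantees concern losses and parameters. A separate line of work optimizes a robust policy objective directly, given a reward model or preference kernel \citep{wang2026,ahmed2026}. We study what the supervised loss alone certifies.

\textbf{From Losses to Policies:} Offline guarantees usually combine a small error relative to a true reward with a coverage coefficient \citep{zhu2023,song2024,huang2025a}. Our ramp policy is a capped version of the $\chi^2$-regularized policy of \citet{huang2025b}, who analyze it in those terms. The closest work is \citet{sriraman2026}, which bounds win-rate regret by the ranking error of a reward model relative to a true reward. Bounds of that kind already give a square-root dependence when labels are transitive and nearly noiseless. Our bound uses the observable loss, allows arbitrary preferences, and has the exact constant. The constant matters, since any larger one would make the bound vacuous for losses near $\log2$. \citet{wills2026} relate the DPO loss to preference accuracy without the Bradley--Terry model, and point out that accuracy does not establish the quality of generated responses.

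\textbf{Policy Improvement:} \citet{zhang2025} argue that win rate is the natural evaluation for preference data and show that lowering the DPO loss can lower it. \citet{gopalan2026} show that misspecified DPO can reduce expected reward. \citet{nishimori2025} prove improvement when the implicit reward preserves the true ranking. The exponential loss appears in the family of objectives of \citet{tang2024}. Our bound for it is in the spirit of boosting bounds \citep{freund2003} and of concave lower bounds on expected reward \citep{leroux2016}. To our knowledge, the characterization in Theorem~\ref{thm:safe} is new.

\section{Preliminaries}

\textbf{Notations:} The prompt set $\mathcal S$ and response set $\mathcal A$ are countable. The reference policy $\piref$ has full support, and $w_\pi=\pi/\piref$ is the density ratio of a policy $\pi$. Logarithms are natural, $\sigma$ is the sigmoid, and $[x]_0^1=\min\{1,\max\{0,x\}\}$. A comparison is $z=(s,a^1,a^2,y)\in\cZ$, where $y=1$ if $a^1$ is preferred and $y=0$ otherwise. We write $a^w$ and $a^l$ for its winner and loser, and often omit the argument $s$.

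\textbf{Direct Preference Optimization:} A reward $r\colon\mathcal S\times\mathcal A\to\R$ has margin $m_r(z)=r(s,a^w)-r(s,a^l)$ and loss $\ell(m_r(z))$, where $\ell(m)=\log(1+e^{-m})$. DPO applies this loss to the implicit reward $\beta\log w_\pi$ of a policy with full support. The margin is then $\beta h_\pi$, where $h_\pi=\log w_\pi(a^w)-\log w_\pi(a^l)$. The reference has loss $\log2$ on every comparison.

\textbf{Divergences:} Fix a cost $c$ on $\cZ\times\cZ$ that is a positive power of a metric. The Wasserstein cost $\sfW(\sfQ,\sfP)$ is the infimum of $\E[c(z,z')]$ over couplings of $\sfQ$ and $\sfP$. The KL divergence is $D_{\KL}$. The R\'enyi divergence of order $\alpha\in(1,\infty]$ is $D_\alpha(\sfQ\|\sfP)=\frac{\alpha}{\alpha-1}\log\|d\sfQ/d\sfP\|_{L^\alpha(\sfP)}$, with prefactor $1$ at $\alpha=\infty$. It is infinite unless $\sfQ\ll\sfP$.

\textbf{Distributionally Robust DPO:} For a set $\cU$ of distributions on $\cZ$, let
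\[
\cL(r;\cU)=\sup_{\sfQ\in\cU}\E_{\sfQ}[\ell(m_r)].
\]
WDPO and KLDPO take $\cU$ to be the Wasserstein or KL ball of radius $\rho$ around the training distribution $\sfP^o$. The tractable form of KLDPO weights each comparison in proportion to $e^{\ell/\tau}$. With these weights held fixed in each step, it follows the gradient of
\[
\cL_\tau(\pi)=\tau\log\E_{\sfP^o}\big[e^{\ell(\beta h_\pi)/\tau}\big].
\]
By the Donsker--Varadhan inequality, $\cL_\tau+\tau\rho$ bounds the KLDPO loss at radius $\rho$.

\section{Robust Win Rates and the Ramp Policy}

\begin{definition}[Population and win rate]
A \emph{population} consists of a prompt distribution $\mu$ and preference probabilities $q(s,a,b)\in[0,1]$ with $q(s,a,b)+q(s,b,a)=1$. We identify it with the law $\sfQ$ of $z$ obtained by drawing $s\sim\mu$, then $a^1,a^2$ independently from $\piref(\cdot\mid s)$, and then $y\sim\mathrm{Bernoulli}(q(s,a^1,a^2))$. The \emph{win rate} of a policy is
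\[
\Win_{\sfQ}(\pi)=\E_{s\sim\mu,\ a\sim\pi(\cdot\mid s),\ b\sim\piref(\cdot\mid s)}[q(s,a,b)].
\]
\end{definition}
The reference has win rate $1/2$. A population is \emph{Bradley--Terry} (BT) with reward $r^*$ if $q(s,a,b)=\sigma(r^*(s,a)-r^*(s,b))$. BT populations form the data model of \citet{xu2025} when responses are sampled from the reference. Our guarantees hold for all populations, and they allow $\sfP^o$ to be any distribution on $\cZ$.

\begin{definition}[Ramp policy]
For a reward $r$ and a cap $C>1$, let
\[
\pi^{r,C}(a\mid s)=C\,\piref(a\mid s)\left[\frac{r(s,a)-\lambda(s)}{\log16}\right]_0^1,
\]
where $\lambda(s)$ makes the probabilities sum to one.
\end{definition}
The sum decreases continuously from $C$ to $0$ as $\lambda$ increases, so $\lambda(s)$ exists. Each term is monotone in $\lambda$, so the policy is unique. Adding a function of $s$ to $r$ does not change it.

\section{Theoretical Analysis}

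\subsection{The Exact Conversion from Loss to Win Rate}

\begin{theorem}[Loss to win rate]\label{thm:main}
\begin{enumerate}
\item[(a)] For every reward $r$, cap $C>1$ and population $\sfQ$,
\[
\Win_{\sfQ}(\pi^{r,C})\ge1-\frac1{2C}-\frac C8\cdot\frac{\E_{\sfQ}[\ell(m_r)]}{\log2}.
\]
In particular, if $\cL(r;\cU)\le U\log2$ with $U\in(0,1]$, then the cap $C=2/\sqrt U$ gives
\[
\Win_{\sfQ}(\pi^{r,C})\ge1-\tfrac12\sqrt U\qquad\text{for every population }\sfQ\in\cU.
\]
\item[(b)] For every $U\in(0,1]$ and $\varepsilon>0$, there is a finite instance with a BT population $\sfQ$ and a reward $r$ such that $\E_{\sfQ}[\ell(m_r)]<U\log2$, while every policy has $\Win_{\sfQ}(\pi)\le1-\frac12\sqrt U+\varepsilon$. The loss bound persists over all sufficiently small Wasserstein and KL balls around $\sfQ$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A policy with density ratio $w$ loses with probability $\frac12\E_{\sfQ}[w(a^l)]$. Split
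\[
w(a^l)=\frac{w(a^l)w(a^w)}C+w(a^l)\Big(1-\frac{w(a^w)}C\Big).
\]
The first term does not depend on the label, so its mean is $1/C$ under every population. For the ramp policy, the second term is at most $C\ell(m_r)/(4\log2)$ on every comparison, whatever the value of $\lambda(s)$. For (b), let a $\sqrt U$ fraction of the responses be tied for best. The full proof is in Appendix~\ref{app:main}.
\end{proof}

For example, worst-case losses of $0.55$, $0.4$ and $0.1$ certify win rates of $55\%$, $62\%$ and $81\%$. The reward may be the implicit reward of any network, trained by any method.

\begin{remark}[The choice of quantities]\label{rem:choice}
Accuracy cannot replace the loss: a reward can have accuracy arbitrarily close to $75\%$ on a population for which every policy has win rate $1/2$. Expected reward cannot replace the win rate: the worst-case loss over a set of BT populations can be arbitrarily small while no policy raises the expected reward of all of them. Both examples are in Appendix~\ref{app:main}.
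\end{remark}

Theorem~\ref{thm:main} has a converse. Write $\chi^2_{\sfQ}(\pi)=\E_{\sfQ}[(w_\pi(a^1)-1)^2]$.

\begin{corollary}[Robust alignment is equivalent to robust prediction]\label{cor:equiv}
Let $\cU$ be a nonempty set of populations. There is a policy with $\inf_{\cU}\Win_{\sfQ}(\pi)>1/2$ and $\sup_{\cU}\chi^2_{\sfQ}(\pi)<\infty$ if and only if there is a reward with $\cL(r;\cU)<\log2$. Moreover, if $r$ minimizes $\cL(\cdot\,;\cU)$ over all rewards to within $\varepsilon$, then
\[
\inf_{\sfQ\in\cU}\Win_{\sfQ}(\pi^{r,2})\ \ge\ \sup_\pi\inf_{\sfQ\in\cU}\Big\{\Win_{\sfQ}(\pi)-\frac{\log2}4\chi^2_{\sfQ}(\pi)\Big\}-\varepsilon.
\]
\end{corollary}

\subsection{When the Trained Policy Is Robust}

WDPO and KLDPO output the policy proportional to $\piref e^{r/\beta}$. We now ask when this policy can be used in place of the ramp policy. Our examples and finite-sample results use the following class.

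\begin{assumption}[Log-linear policy class]\label{as:lin}
The policies are $\pi_\theta\propto\piref\exp(\theta^\top\psi)$, where $\psi\colon\mathcal S\times\mathcal A\to\R^d$, $\|\psi\|_2\le1$ and $\|\theta\|_2\le B$. The implicit reward is $r_\theta=\beta\theta^\top\psi$, up to a function of $s$.
\end{assumption}

A BT population is \emph{realizable} if its reward is some $r_\theta$.

\begin{proposition}[Failure inside the uncertainty set]\label{prop:fail}
Fix $\beta,\varepsilon>0$, one prompt, three responses and a cost $c$. For all small enough $\rho>0$, there are a log-linear class with $d=1$ and a realizable BT population $\sfP^o$ with the following property. Every minimizer $\pi_\theta$ of the WDPO or KLDPO loss at radius $\rho$ has win rate below $\varepsilon$ on a BT population in the corresponding ball. The ramp policy $\pi^{r_\theta,2}$ has win rate at least $1/2+\kappa_\beta$ on every population in that ball, where $\kappa_\beta>0$ depends only on $\beta$.
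\end{proposition}

Thus the same fitted model can be robust or not, depending on how it is turned into a policy. Call a loss $\phi\colon\R\to[0,\infty)$ \emph{safe} if, on every instance, for every population $\sfQ$ and every policy $\pi$ with full support,
\[
\E_{\sfQ}[\phi(h_\pi)]<\phi(0)\quad\Longrightarrow\quad\Win_{\sfQ}(\pi)\ge\tfrac12.
\]
That is, a policy with lower loss than the reference is never worse than the reference.

\begin{theorem}[Characterization of safe losses]\label{thm:safe}
Every population and every policy with full support satisfy
\begin{equation}\label{eq:exp}
\Win_{\sfQ}(\pi)\ge1-\tfrac12\sqrt{\E_{\sfQ}[e^{-h_\pi}]}.
\end{equation}
A loss $\phi$ is safe if and only if there is $\kappa\ge0$ such that
\begin{equation}\label{eq:dom}
\phi(h)-\phi(0)\ge\kappa(e^{-h}-1)\qquad\text{for all }h\in\R.
\end{equation}
The condition remains necessary if only BT populations are considered.
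\end{theorem}

The logistic, hinge and squared losses grow too slowly to satisfy \eqref{eq:dom}, so none is safe at any value of $\beta$. KLDPO exponentiates the logistic loss, and at low temperature this makes it safe.

\begin{theorem}[Temperature threshold of KLDPO]\label{thm:kl}
\begin{enumerate}
\item[(a)] Let $\tau\le\beta/2$ and $\alpha=\beta/(\beta-2\tau)\in(1,\infty]$. Every population and every policy with full support satisfy
\[
\Win_{\sfQ}(\pi)\ge1-\frac12\exp\left(\frac{\cL_\tau(\pi)+\tau D_\alpha(\sfQ\|\sfP^o)-\log2}\beta\right).
\]
\item[(b)] If $\beta<2$ and $\tau>\beta/(2-\beta)$, there are a BT population $\sfP^o$ and a policy with $\cL_\tau(\pi)<\log2$ and $\Win_{\sfP^o}(\pi)<1/2$.
\item[(c)] Fix $\varepsilon>0$ and a ratio $\tau/\beta>1/2$. For all small enough $\beta$, there are a BT population $\sfP^o$ and a log-linear class with $d=1$ in which the unique minimizer of $\cL_\tau$ has $\Win_{\sfP^o}<\varepsilon$. If $\tau/\beta>1$, this holds for every $\beta$.
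\end{enumerate}
\end{theorem}

The proofs for this subsection are in Appendix~\ref{app:trained}.

\begin{remark}
The LLaMA experiments of \citet{xu2025} use $\beta=0.01$. At this value KLDPO is safe for $\tau\le0.005$ and unsafe for $\tau\ge0.00503$. Their 3B and 8B runs include $\tau=0.005$. Those runs select pairs differently and use other metrics, so they are not a test of the theorem.
\end{remark}

\begin{remark}
Safety limits the size of the update. For a pair with preference probability $p$, the expression $p\,e^{\ell(m)/\tau}+(1-p)e^{\ell(-m)/\tau}$ is minimized at $m=\frac\tau{1+\tau}\log\frac p{1-p}$, as for the $\alpha$-loss of \citet{sypherd2022}. With BT labels and unrestricted policies on a finite response set, KLDPO therefore returns the DPO solution with $\beta$ replaced by $\beta+\beta/\tau$. This exceeds $2$ when $\tau\le\beta/2$.
\end{remark}

\subsection{Finite-Sample Certificates}

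Let $\sfP^o_n$ be the empirical distribution of $n$ independent draws from $\sfP^o$. Let $\cL^{\sfW}(\theta)$ be the WDPO loss at radius $\rho$. Let $\cL^{\sfW}_n(\theta)$ and $\cL_{\tau,n}(\theta)$ be the WDPO loss and $\cL_\tau(\pi_\theta)$ with $\sfP^o_n$ in place of $\sfP^o$. Given $\theta$ and $U>0$, let $\hat\pi_{\theta,U}$ be the ramp policy of $r_\theta$ with cap $2/\sqrt U$ if $U<1$, and $\piref$ otherwise. Put
\[
\varepsilon_n=\frac{d\log(1+4\beta Bn)+\log(5n/\delta)}n.
\]

\begin{theorem}[Certificates for WDPO and KLDPO]\label{thm:finite}
Let Assumption~\ref{as:lin} hold, and fix $\rho\ge0$, $\tau>0$ and $\delta\in(0,1)$. Define
\begin{align*}
U(\theta)&=\Big(\sqrt{\cL^{\sfW}_n(\theta)/\log2}+6\sqrt{\varepsilon_n}\Big)^2&&\text{for WDPO},\\
U(\theta)&=\Big(\cL_{\tau,n}(\theta)+\tau\rho+\tau(16^{1/\tau}-1)\sqrt{2\varepsilon_n}+2/n\Big)\Big/\log2&&\text{for KLDPO}.
\end{align*}
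In each case, with probability at least $1-\delta$, for all $\theta$ and all populations $\sfQ$ in the corresponding ball of radius $\rho$ around $\sfP^o$,
\[
\Win_{\sfQ}(\hat\pi_{\theta,U(\theta)})\ge\max\Big\{\tfrac12,\ 1-\tfrac12\sqrt{U(\theta)}\Big\}.
\]
Moreover, the policy $\hat\pi$ obtained from a minimizer of $\cL^{\sfW}_n$ satisfies
\begin{equation}\label{eq:oracle}
\E\Big[\inf_{\sfQ}\Win_{\sfQ}(\hat\pi)\Big]\ge1-\frac12\sqrt{\frac{\min_\theta\cL^{\sfW}(\theta)}{\log2}}-3\sqrt{\varepsilon_n}-\delta.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The proof of Theorem~\ref{thm:main} uses only a minorant of $\ell/\log2$ with values in $[0,4]$. It suffices to control the worst-case mean of this minorant from one side, which we do through duality and a multiplicative Chernoff bound. No curvature of the loss is used. See Appendix~\ref{app:finite}.
\end{proof}

\begin{remark}
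The certificate holds for all $\theta$ at once, so it does not require exact optimization. For any other model class, replace $d\log(1+4\beta Bn)$ by the log-size of a $1/n$-net of its margin functions in supremum norm. The parameter bounds of \citet{xu2025} involve $e^{4\beta B}$ and an eigenvalue bound over the whole ball. Neither is needed to certify the win rate.
\end{remark}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $n\ge d\ge2$ and $\rho=0$. There is a log-linear class with $\beta B=O(n^2\sqrt d)$ such that every algorithm mapping $n$ comparisons to a policy $\hat\pi$ has, for some realizable BT population $\sfP^o$,
\[
\E[\Win_{\sfP^o}(\hat\pi)]\le1-\frac12\sqrt{\frac{\min_\theta\cL^{\sfW}(\theta)}{\log2}}-\frac1{64}\sqrt{\frac{d-1}n}.
\]
\end{theorem}

With $\delta=1/n$, the error term in \eqref{eq:oracle} matches this bound up to a factor $O(\sqrt{\log n})$.

\section{Tractable Algorithm}

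The threshold $\lambda(s)$ is defined by a sum over all responses. Algorithm~\ref{alg} computes it on a sample instead. It has the same generation and scoring cost as best-of-$N$, and it leaves training unchanged.

\begin{algorithm}[h]
\caption{Ramp Sampling}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} prompt $s$, reward $r=\beta\log(\pi_\theta/\piref)$, certificate $U\in(0,1]$, sample size $N$.
\State Set $C=2/\sqrt U$ and draw $a_1,\dots,a_N$ independently from $\piref(\cdot\mid s)$.
\State Find $\lambda$ such that the weights $w_i=C\,[(r(s,a_i)-\lambda)/\log16]_0^1$ sum to $N$.
\State \textbf{Output:} $a_i$ with probability $w_i/N$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sampler}
The guarantees of Theorems~\ref{thm:main}(a) and~\ref{thm:finite} hold for Algorithm~\ref{alg} in place of the ramp policy, after subtracting $1/N$.
\end{proposition}

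The proof is in Appendix~\ref{app:sampler}. The guarantee improves as $N$ grows, however inaccurate the reward is on rare responses.

\section{Conclusions}

A worst-case DPO loss $L\le\log2$ guarantees a worst-case win rate of exactly $1-\frac12\sqrt{L/\log2}$. The ramp policy attains this value and can be certified from the training data. Among margin losses, only those that dominate the exponential loss guarantee that the trained policy itself improves, and KLDPO does so when $\tau\le\beta/2$. Natural next questions are the exact conversions for listwise feedback and for opponents stronger than the reference.

\appendix

\section{Useful Technical Results}

\begin{lemma}\label{lem:id}
For every population $\sfQ$ and policy $\pi$, with $w=w_\pi$,
\[
\E_{\sfQ}[w(a^w)]=2\Win_{\sfQ}(\pi),\qquad\E_{\sfQ}[w(a^l)]=2(1-\Win_{\sfQ}(\pi)),\qquad\E_{\sfQ}[w(a^w)w(a^l)]=1.
\]
\end{lemma}
\begin{proof}
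By symmetry, $\E[w(a^w)]=\E[w(a^1)q(a^1,a^2)+w(a^2)q(a^2,a^1)]=2\E[w(a^1)q(a^1,a^2)]$, which is the first identity. The sum $w(a^w)+w(a^l)$ equals $w(a^1)+w(a^2)$ and has mean $2$. The product equals $w(a^1)w(a^2)$, whose factors are independent with mean one given $s$.
\end{proof}

Define the bounded loss
\[
\Gamma(m)=\min\big\{4,\ (1-m/\log16)_+^2\big\}.
\]

\begin{lemma}\label{lem:gamma}
The function $\Gamma$ is $(1/\log2)$-Lipschitz, and $\Gamma\le\ell/\log2$.
\end{lemma}
\begin{proof}
The largest slope of $\Gamma$ in absolute value is $4/\log16=1/\log2$. Put $x=m/\log16$. Then
\[
\ell(m)/\log2=\log_2(1+16^{-x})=1-2x+\log_2\cosh(x\log4).
\]
The map $t\mapsto\log_2\cosh(\sqrt t\log4)$ is concave because $\tanh(u)/u$ decreases on $(0,\infty)$. It equals $0$ at $t=0$ and $\log_2(17/8)>1$ at $t=1$, so it is at least $t$ on $[0,1]$. Hence $\ell(m)/\log2\ge(1-x)^2$ for $|x|\le1$. For $x>1$ we have $\Gamma=0$. For $x<-1$ we have $\ell/\log2\ge\log_217>4$.
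\end{proof}

\begin{lemma}\label{lem:point}
For real numbers $r_1,r_2,\lambda$, the weights $w_i=C[(r_i-\lambda)/\log16]_0^1$ satisfy
\[
w_2\le\frac{w_1w_2}C+\frac C4\Gamma(r_1-r_2).
\]
\end{lemma}
\begin{proof}
With $u_i=w_i/C$, the claim is $4u_2(1-u_1)\le\Gamma(r_1-r_2)$. It is trivial if $u_2=0$ or $u_1=1$. Otherwise $u_2\le(r_2-\lambda)/\log16$ and $u_1\ge(r_1-\lambda)/\log16$, so
\[
0\le u_2+(1-u_1)\le\min\{2,\ 1-(r_1-r_2)/\log16\}.
\]
Now use $4ab\le(a+b)^2$.
\end{proof}

The next lemma is a special case of Wasserstein duality \citep{gao2023}. We include the short proof.

\begin{lemma}\label{lem:dual}
Let $\gamma\colon\cZ\to[0,4]$, and for $\eta\ge0$ let $g_\eta(z)=\sup_{z'}\{\gamma(z')-\eta c(z,z')\}\in[0,4]$. Let $V_{\sfP}(\rho)=\sup\{\E_{\sfQ}\gamma:\sfW(\sfQ,\sfP)\le\rho\}$. Then $V_{\sfP}(\rho)\le\eta\rho+\E_{\sfP}g_\eta$ for all $\eta\ge0$. If $\sfP$ is an empirical distribution and $\rho>0$, equality holds for some $\eta$.
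\end{lemma}
\begin{proof}
For the inequality, integrate $\gamma(z')\le g_\eta(z)+\eta c(z,z')$ against nearly optimal couplings. The function $V_{\sfP}$ is concave and nondecreasing, so it has a supergradient $\eta\ge0$ at $\rho>0$. Let $\sfP=\frac1n\sum_i\delta_{z_i}$. For any points $z_i'$, put $\rho'=\frac1n\sum_ic(z_i,z_i')$. Then
\[
\frac1n\sum_i\gamma(z_i')\le V_{\sfP}(\rho')\le V_{\sfP}(\rho)+\eta(\rho'-\rho).
\]
Subtract $\eta\rho'$ and take the supremum over the $z_i'$.
\end{proof}

\begin{lemma}[Multiplicative Chernoff bound]\label{lem:chernoff}
Let $\bar X$ be the average of $n$ independent copies of $X\in[0,G]$. For $\varepsilon>0$, with probability at least $1-e^{-n\varepsilon}$, we have $\E X\le\bar X+\sqrt{2G\varepsilon\,\E X}$.
\end{lemma}

\section{Proof of the Conversion from Loss to Win Rate}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

(a) Apply Lemma~\ref{lem:point} with $r_1=r(s,a^w)$, $r_2=r(s,a^l)$ and $\lambda=\lambda(s)$, and take expectations under $\sfQ$. By Lemma~\ref{lem:id},
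\begin{equation}\label{eq:master}
1-\Win_{\sfQ}(\pi^{r,C})\le\frac1{2C}+\frac C8\E_{\sfQ}[\Gamma(m_r)].
\end{equation}
Lemma~\ref{lem:gamma} gives the first claim. If $\E_{\sfQ}[\Gamma(m_r)]\le U$ and $C=2/\sqrt U$, each term on the right is at most $\sqrt U/4$.

(b) Choose integers $1\le J<K$ with $J/K\ge\sqrt U-2\varepsilon$ and $(J/K)^2+1/K<U$. Take one prompt, the uniform reference on $\{1,\dots,K\}$, and the BT population with reward $r(a)=-t(a-J)_+$. A pair has equal rewards with probability at most $(J/K)^2+1/K$, and it then has loss $\log2$. The expected loss of every other pair tends to zero as $t\to\infty$. So $\E_{\sfQ}[\ell(m_r)]<U\log2$ for large $t$.

Every response loses to each of the first $J$ responses with probability at least $1/2$. Hence every policy loses with probability at least $J/(2K)\ge\frac12\sqrt U-\varepsilon$.

Finally, on a finite space every member of a Wasserstein or KL ball of radius $\rho$ is within total variation distance
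\begin{equation}\label{eq:tv}
\max\Big\{\sqrt{\rho/2},\ \rho\big/\min_{z\ne z'}c(z,z')\Big\}
\end{equation}
of its center, by Pinsker's inequality and the coupling definition of $\sfW$. The strict loss bound therefore persists for small $\rho$. \qed

\subsection{Proof of Corollary~\ref{cor:equiv}}

If $\cL(r;\cU)<\log2$, then $\pi^{r,2}$ has win rate uniformly above $1/2$ by Theorem~\ref{thm:main}(a), and its density ratio is at most $2$.

Conversely, let $\sup_{\cU}\chi^2_{\sfQ}(\pi)<\infty$ and consider the reward $tw_\pi$. Its margin has mean $4t(\Win_{\sfQ}(\pi)-\frac12)$ by Lemma~\ref{lem:id}, and second moment $2t^2\chi^2_{\sfQ}(\pi)$. Since $\ell(m)\le\log2-m/2+m^2/8$,
\[
\E_{\sfQ}[\ell(m_{tw_\pi})]\le\log2-2t\big(\Win_{\sfQ}(\pi)-\tfrac12\big)+\frac{t^2}4\chi^2_{\sfQ}(\pi).
\]
A small $t>0$ completes the equivalence.

For the last claim, policies with $\sup_{\cU}\chi^2_{\sfQ}=\infty$ can be ignored. For any other policy, let $v=\inf_{\cU}\{\Win_{\sfQ}(\pi)-\frac{\log2}4\chi^2_{\sfQ}(\pi)\}$. The choice $t=\log4$ gives $\cL(r;\cU)\le(3-4v)\log2+\varepsilon$. Theorem~\ref{thm:main}(a) with $C=2$ then gives win rate at least $v-\varepsilon/(4\log2)\ge v-\varepsilon$. \qed

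\subsection{The Examples of Remark~\ref{rem:choice}}

Both examples have one prompt and the uniform reference on $\{1,\dots,K\}$.

For the first, let $K$ be odd, and let $a$ beat $b$ when $(a-b)\bmod K\in\{1,\dots,(K-1)/2\}$. Every response has win rate $1/2$. The reward $r(a)=a$ is correct whenever $0<|a-b|<K/2$, and this event has probability tending to $3/4$.

For the second, let $K=T^2$ and $r(a)=a/T$. Let $\sfQ_j$ be the BT population with reward $r_j=r-Kr(j)\mathbf 1_{\{j\}}$. Since $\sum_jr_j=0$, no policy raises all $K$ expected rewards. A correctly modeled BT pair with reward gap $x\ge0$ has expected loss
\begin{equation}\label{eq:ent}
\ell(x)+x\sigma(-x)\le(1+x)e^{-x}.
\end{equation}
So pairs that avoid $j$ contribute at most $K^{-1}\sum_{i\in\mathbb Z}(1+|i|/T)e^{-|i|/T}=O(1/T)$ to $\E_{\sfQ_j}[\ell(m_r)]$. Pairs that contain $j$ contribute at most $2(T+1)/K$. Both terms vanish as $T\to\infty$, uniformly in $j$.

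\section{Proofs for the Trained Policy}\label{app:trained}

Two proofs use the following \emph{three-response class}, with parameters $\xi\in(0,1/2]$ and $H\ge1$. There is one prompt, and
\[
\piref=\big(\tfrac{1-\xi}2,\tfrac{1-\xi}2,\xi\big),\qquad f=(1,0,H),\qquad\pi_\theta\propto\piref e^{\theta f},\quad|\theta|\le1.
\]
After rescaling, this satisfies Assumption~\ref{as:lin} with $\psi=f/H$ and $B=H$. The pair $\{1,2\}$ has probability at least $1/8$. Pairs that contain response $3$ have probability at most $2\xi$. Also,
\begin{equation}\label{eq:mass}
\pi_\theta(\{1,2\})\le e/(\xi e^{\theta H}).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:fail}}

Take $\xi=\rho^2$ and $H=6\log(1/\rho)$. Let $\sfP^o$ be BT with reward $\beta f$, and let $L(\theta)$ be the non-robust loss. The difference $L(\theta)-L(1)$ is the mean KL divergence between the true and predicted label distributions. The pair $\{1,2\}$ alone gives, for all $\theta\le1/2$,
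\[
L(\theta)-L(1)\ge g:=\tfrac18D_{\KL}\big(\mathrm{Bernoulli}(\sigma(\beta))\,\big\|\,\mathrm{Bernoulli}(\sigma(\beta/2))\big)>0.
\]
All losses lie in $[0,\beta H+1]$. By \eqref{eq:tv}, either robust loss at $\theta=1$ is at most $L(1)+O(\sqrt\rho\log(1/\rho))$, which is at most $L(1)+g/2$ for small $\rho$. The robust loss is at least $L$, so every minimizer has $\theta>1/2$. Its robust loss is at most $L(1)+g/2\le L(0)-g/2=\log2-g/2$. Theorem~\ref{thm:main}(a) gives the claim about the ramp policy, with $\kappa_\beta=g/(8\log2)$.

Now let $\sfQ$ be BT with reward $\beta(1,0,-H)$. It differs from $\sfP^o$ only in the labels of pairs that contain response $3$. For small $\rho$,
\[
\sfW(\sfQ,\sfP^o)\le2\rho^2\max c\le\rho,\qquad D_{\KL}(\sfQ\|\sfP^o)\le2\rho^2(\beta H+1)\le\rho.
\]
By \eqref{eq:mass}, every minimizer has $\pi_\theta(\{1,2\})\le e\rho$. Therefore $\Win_{\sfQ}(\pi_\theta)\le e\rho+\rho^2+\sigma(-\beta H)$, which tends to zero with $\rho$. \qed

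\subsection{Proof of Theorem~\ref{thm:safe}}

By Lemma~\ref{lem:id} and the Cauchy--Schwarz inequality,
\[
2(1-\Win_{\sfQ}(\pi))=\E[w(a^l)]\le\sqrt{\E\Big[\frac{w(a^l)}{w(a^w)}\Big]}\sqrt{\E[w(a^l)w(a^w)]}=\sqrt{\E[e^{-h_\pi}]}.
\]
This is \eqref{eq:exp}. If \eqref{eq:dom} holds and $\E[\phi(h_\pi)]<\phi(0)$, then $\kappa>0$ and $\E[e^{-h_\pi}]<1$. So $\phi$ is safe.

Conversely, let $\phi$ be safe on BT populations. Let $\mathcal K\subset\R^2$ be the convex hull of the points $(\phi(h)-\phi(0),\,e^{-h}-1)$, $h\in\R$. We claim that $\mathcal K$ misses the open quadrant $\{x<0,\ y>0\}$.

Otherwise some finitely supported distribution $\nu$ on $\R$ has $\int\phi\,d\nu<\phi(0)$ and $\int e^{-s}d\nu(s)>1$. Use $\nu$ as the prompt distribution. Take two responses with $\piref=(1-\xi,\xi)$, let the first always beat the second, and let $\pi(\cdot\mid s)\propto(1-\xi,\xi e^{-s})$. Then $h_\pi=s$ on pairs of distinct responses and $h_\pi=0$ otherwise. Hence
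\begin{align*}
\E[\phi(h_\pi)]-\phi(0)&=2\xi(1-\xi)\Big(\int\phi\,d\nu-\phi(0)\Big),\\
\Win(\pi)-\frac12&=\frac\xi2\Big(1-\int\frac{e^{-s}}{1-\xi+\xi e^{-s}}\,d\nu(s)\Big).
\end{align*}
Both are negative for small $\xi$. The instance is finite, so both remain negative under BT labels with a large enough reward gap. This contradicts safety and proves the claim.

Separating $\mathcal K$ from the quadrant gives $u,v\ge0$, not both zero, with $ux\ge vy$ on $\mathcal K$. Since $\mathcal K$ contains points with $y>0$, we have $u>0$. Then \eqref{eq:dom} holds with $\kappa=v/u$. \qed

\subsection{Proof of Theorem~\ref{thm:kl}}

Put $k=\beta/(2\tau)$. Then $\cL_\tau(\pi)=\log2+\tau\log\E_{\sfP^o}[\phi(h_\pi)]$, where
\[
\phi(h)=\Big(\frac{1+e^{-\beta h}}2\Big)^{1/\tau}=e^{-kh}\cosh(\beta h/2)^{1/\tau}.
\]
The function $\phi$ is the exponential of a convex function, so it is convex. Its derivative is $-k\omega$, where
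\[
\omega(h)=e^{-(k+\beta/2)h}\cosh(\beta h/2)^{1/\tau-1}
\]
is positive and nonincreasing.

(a) Here $k\ge1$, and $\alpha$ is its conjugate exponent. H\"older's inequality and $e^{-kh}\le\phi(h)$ give
\[
\log\E_{\sfQ}[e^{-h_\pi}]\le\frac1k\Big(\log\E_{\sfP^o}[e^{-kh_\pi}]+D_\alpha(\sfQ\|\sfP^o)\Big)\le\frac2\beta\Big(\cL_\tau(\pi)-\log2+\tau D_\alpha(\sfQ\|\sfP^o)\Big).
\]
Substitute this into \eqref{eq:exp}.

(b) Both sides of \eqref{eq:dom} vanish at $h=0$. If \eqref{eq:dom} holds, comparing first derivatives there gives $\kappa=k$, and comparing second derivatives gives $k(k+\beta/2)\ge k$. The last inequality is equivalent to $\tau\le\beta/(2-\beta)$. For larger $\tau$, Theorem~\ref{thm:safe} supplies the example.

(c) Assume $\varepsilon<1$. Use the three-response class with $\xi=Ke^{-H}$, where $K=6/\varepsilon$ and $H$ is large enough that $\xi\le\varepsilon/2$. Start with the deterministic order $1\succ2\succ3$. By \eqref{eq:mass}, $\Win(\pi_1)\le e/K+\xi/2<\varepsilon$.

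At $\theta=1$, the score $h_{\pi_1}$ equals $1$ on the pair $\{1,2\}$. It lies in $[-H,0]$ on pairs that contain response $3$, and it is zero otherwise. The derivative of $\theta\mapsto\E[\phi(\theta h_{\pi_1})]$ at $\theta=1$ is therefore at most $k(-\omega(1)/8+2\xi H\omega(-H))$. This is negative if
\begin{equation}\label{eq:cond}
16KHe^{-H}\omega(-H)<\omega(1).
\end{equation}
In that case convexity makes $\theta=1$ the unique minimizer on $[-1,1]$.

If $\tau>\beta$, then $\omega(-H)=O(e^{\beta H/\tau})$, so \eqref{eq:cond} holds for large $H$. If $k<1$ is fixed and $\beta\to0$, then $\omega(h)\to e^{-kh}$ for each $h$. Choose $H$ with $16KHe^{-(1-k)H}<e^{-k}$. Then \eqref{eq:cond} holds for all small $\beta$.

The negative derivative and the bound $\Win(\pi_1)<\varepsilon$ are strict inequalities on a finite instance. They persist for the BT reward $(2R,R,0)$ with $R$ large. \qed

\section{Proof of the Finite-Sample Results}\label{app:finite}

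\subsection{Proof of Theorem~\ref{thm:finite}}

Write $\gamma_\theta=\Gamma(m_{r_\theta})$. By \eqref{eq:master}, it suffices to show that $\E_{\sfQ}\gamma_\theta\le U(\theta)$ for all $\theta$ and all $\sfQ$ in the ball. The margin is $2\beta$-Lipschitz in $\theta$. So there is a set $\mathcal N$ of at most $(1+4\beta Bn)^d$ parameters whose margins approximate every margin uniformly to within $1/n$. By Lemma~\ref{lem:gamma}, the corresponding functions $\gamma_\theta$ differ by at most $1/(n\log2)\le1.5/n$. Note that $5n|\mathcal N|e^{-n\varepsilon_n}\le\delta$ and $\varepsilon_n\ge1/n$.

\textbf{WDPO.} Let $F(\theta)$ and $F_n(\theta)$ be the suprema of $\E_{\sfQ}\gamma_\theta$ over the balls around $\sfP^o$ and $\sfP^o_n$. Suppose first that $\rho>0$. Let $g_{\theta,\eta}$ be the function of Lemma~\ref{lem:dual} for $\gamma_\theta$. By Lemma~\ref{lem:chernoff} and a union bound, with probability at least $1-\delta$,
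\[
\E_{\sfP^o}g_{\theta,\eta}\le\E_{\sfP^o_n}g_{\theta,\eta}+\sqrt{8\varepsilon_n\E_{\sfP^o}g_{\theta,\eta}}
\]
for all $\theta\in\mathcal N$ and all $\eta\in\{j/(n\rho):j=0,\dots,4n\}$.

Fix $\theta\in\mathcal N$. The multiplier that gives equality in Lemma~\ref{lem:dual} for $\sfP^o_n$ is at most $4/\rho$. Round it up to a grid point $\eta$. Since $g_{\theta,\eta}$ is nonincreasing in $\eta$, we get $\eta\rho+\E_{\sfP^o_n}g_{\theta,\eta}\le F_n(\theta)+1/n$. The number $x=\eta\rho+\E_{\sfP^o}g_{\theta,\eta}$ then satisfies
\[
F(\theta)\le x\le F_n(\theta)+1/n+\sqrt{8\varepsilon_nx}.
\]
Solving this quadratic inequality gives $\sqrt{F(\theta)}\le\sqrt{F_n(\theta)+1/n}+\sqrt{8\varepsilon_n}$. For $\rho=0$, the same bound follows by applying Lemma~\ref{lem:chernoff} to $\gamma_\theta$ itself.

Passing from $\mathcal N$ to an arbitrary $\theta$ changes each of $F$ and $F_n$ by at most $1.5/n$. Thus
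\[
\sqrt{F(\theta)}\le\sqrt{F_n(\theta)}+\sqrt{2.5/n}+\sqrt{1.5/n}+\sqrt{8\varepsilon_n}\le\sqrt{F_n(\theta)}+6\sqrt{\varepsilon_n}.
\]
Lemma~\ref{lem:gamma} gives $F_n\le\cL^{\sfW}_n/\log2$, so $F\le U$.

To prove \eqref{eq:oracle}, fix $\theta$ and choose for each sample a nearly worst-case distribution $\sfQ_n$ in the ball around $\sfP^o_n$. Mixing the couplings shows that $\sfW(\E\sfQ_n,\sfP^o)\le\rho$. Hence $\E[\cL^{\sfW}_n(\theta)]\le\cL^{\sfW}(\theta)$, and $\E[\min_\theta\cL^{\sfW}_n]\le\min_\theta\cL^{\sfW}$. Take expectations in the certificate and apply Jensen's inequality to the square root. The failure event costs at most $\delta$.

\textbf{KLDPO.} Let $G=16^{1/\tau}-1$, and apply Lemma~\ref{lem:chernoff} to $2^{\gamma_\theta/\tau}-1\in[0,G]$. With probability at least $1-\delta$, for all $\theta\in\mathcal N$,
\[
\log\E_{\sfP^o}[2^{\gamma_\theta/\tau}]\le\log\E_{\sfP^o_n}[2^{\gamma_\theta/\tau}]+G\sqrt{2\varepsilon_n},
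\]
because the logarithm is $1$-Lipschitz on $[1,\infty)$. Passing to an arbitrary $\theta$ adds at most $2/(n\tau)$. The Donsker--Varadhan inequality and Lemma~\ref{lem:gamma} now give
\[
(\log2)\,\E_{\sfQ}\gamma_\theta\le\tau\rho+\tau\log\E_{\sfP^o}[2^{\gamma_\theta/\tau}]\le\tau\rho+\cL_{\tau,n}(\theta)+\tau G\sqrt{2\varepsilon_n}+2/n.
\]
The right side is $U(\theta)\log2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The instance.} Put $D=d-1$, $\xi=\frac14\sqrt{D/n}$ and $K=4096n$. The prompt is uniform on $\{1,\dots,D\}$. A response is a pair $(g,j)\in\{-1,0,1\}\times\{1,\dots,K\}$. Under the reference, $g$ equals each of $\pm1$ with probability $\xi$, and $j$ is uniform and independent of $g$. For $v\in\{\pm1\}^D$, let $\sfP_v$ be the BT population with reward
\[
r_v(s,(g,j))=K^2\big(3|g|+v_sg+j/K\big).
\]
Let $\psi=\frac15(ge_s,\ 3|g|+j/K)\in\R^d$, where $e_s$ is the $s$-th basis vector of $\R^D$. Then $\|\psi\|_2\le1$, and $r_v$ is realized by $\beta\theta=5K^2(v,1)$. Take $\beta B=5K^2\sqrt d$.

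\textbf{The optimal loss.} Two reference responses coincide with probability at most $1/K$, and distinct responses have reward gap at least $K$. By \eqref{eq:ent}, the optimal loss is at most $(\log2)/K+(1+K)e^{-K}\le(2\log2)/K$. So for every $v$,
\begin{equation}\label{eq:small}
\tfrac12\sqrt{\textstyle\min_\theta\cL^{\sfW}(\theta)/\log2}\le\frac1{64\sqrt n}.
\end{equation}

\textbf{The testing bound.} Flipping $v_s$ affects only the labels at prompt $s$. It reverses the order of a pair only if the two values of $g$ are $1$ and $-1$, which has probability $2\xi^2$. On all other pairs it changes the label probability by at most $e^{-K}$. The laws of the $n$ comparisons before and after the flip are therefore within total variation distance $2\xi^2n/D+ne^{-K}\le1/2$.

Draw $v$ uniformly. By Le Cam's two-point bound, a response drawn from $\hat\pi(\cdot\mid s)$ has $g\ne v_s$ with probability at least $1/4$, for each $s$. The independent opponent has $g=v_s$ with probability $\xi$, and it beats such a response with probability at least $1/2$. So for some $v$,
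\[
\E[1-\Win_{\sfP_v}(\hat\pi)]\ge\frac\xi8=\frac1{32}\sqrt{D/n}.
\]
Together with \eqref{eq:small} and $D\ge1$, this proves the theorem. \qed

\section{Proof of Tractable Ramp Sampling}\label{app:sampler}

It suffices to prove \eqref{eq:master} with an additional $1/N$. Given $s$, draw $a_0,\dots,a_N$ independently from $\piref$, and write $q_{ji}=q(s,a_j,a_i)$ and $r_i=r(s,a_i)$. Let $w_i$ be the ramp weights of all $N+1$ responses, normalized to sum to $N+1$. Let $w_i^{(j)}$ be the weights computed without $a_j$, which sum to $N$. By exchangeability, any $a_j$ can play the opponent. The probability that Algorithm~\ref{alg} loses is therefore
\[
\frac1{N(N+1)}\,\E\sum_j\sum_{i\ne j}w_i^{(j)}q_{ji}.
\]
For fixed $j$, the two sets of weights come from the same ramp at two thresholds. The differences $w_i^{(j)}-w_i$, $i\ne j$, thus have a common sign, and they sum to $w_j-1$. Hence
\[
\sum_j\sum_{i\ne j}(w_i^{(j)}-w_i)q_{ji}\le\sum_j(w_j-1)_+\le N+1.
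\]
Replacing $w_i^{(j)}$ by $w_i$ costs at most $1/N$. By Lemma~\ref{lem:point}, summing over ordered pairs,
\[
\sum_{i\ne j}w_iq_{ji}\le\frac1C\sum_{i\ne j}w_iw_jq_{ji}+\frac C4\sum_{i\ne j}q_{ji}\Gamma(r_j-r_i).
\]
Since $q_{ij}+q_{ji}=1$, the first sum on the right equals $\frac12\big((N+1)^2-\sum_iw_i^2\big)$. This is at most $N(N+1)/2$, because $\sum_iw_i^2\ge N+1$. Each term of the second sum has mean $\frac12\E_{\sfQ}[\Gamma(m_r)]$. Dividing by $N(N+1)$ completes the proof. \qed

\section{Limitations}

\textbf{Theoretical Limitations:} The guarantees concern the win rate against the reference, and they certify an improvement only when the worst-case loss is below $\log2$. Theorem~\ref{thm:main} is optimal as a function of the loss, but a particular instance may admit a much better policy. Theorems~\ref{thm:safe} and~\ref{thm:kl} concern population objectives and do not cover the minibatch normalization of the KLDPO weights. The KL certificate has a constant exponential in $1/\tau$, and the minimax lower bound is proved at radius zero.

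\textbf{Experimental Limitations:} This paper contains no experiments. Ramp sampling requires several generations per prompt, and its performance beyond the worst-case guarantee remains to be measured.

\end{document}
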